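# Optimistic Tours: Combinatorial Bandits with $\sqrt{\log n}$ Marginal Regret over the Graves–Lai Bound and $\log\log\log n$ Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit learner that pays for changing its action has to balance regret against switching cost. The MSMR algorithms for combinatorial multi-armed bandits (CMAB) make $O(\sqrt{\log n})$ switches in $n$ rounds, and their regret exceeds the CUCB upper bound by $O(\sqrt{\log n})$. That upper bound is itself $\Theta(\log n)$ above the optimum. We measure marginal regret from the optimum, the Graves–Lai term $c(\mu)\ln n$.

For independent Bernoulli arms, any family of super arms, any Lipschitz semialgebraic reward and every instance with a unique optimum, we obtain marginal regret $O(\sqrt{\log n})$ with $O(\log\log\log n)$ switches. The first rate is unavoidable on a four-arm instance, even when switches are free. The second is unavoidable if the first is to hold uniformly on a small set of instances. When the horizon is unknown and a switch costs $\lambda$, we obtain marginal loss $O(\sqrt{(1+\lambda)\log n})$, which is optimal in both $n$ and $\lambda$.

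## 1 Introduction

In a CMAB problem, a learner repeatedly plays a set of base arms, called a super arm, and observes their outcomes [7]. In many applications a change of super arm has a price $\lambda$. The MSMR paper [2] evaluates a learner by its *marginal loss*, which is regret in excess of a benchmark plus the cost of switching. Its main theorem bounds this loss by $O((\log n)^{\varepsilon}+\lambda(\log n)^{1-\varepsilon})$ for a known horizon $n$.

Two questions remain. **(1) The benchmark.** The benchmark of [2] is the regret bound of CUCB. It exceeds the optimal regret $c(\mu)\ln n$ of [13, 19] by a factor of at least 12, and sometimes by a factor quadratic in the size of a super arm. Can the loss over the optimum be as small? **(2) The rates.** No lower bound accompanies the theorem. Which marginal regret and which switching cost are necessary?

We address both questions with an algorithm called Optimistic Tours (OT). Its variant OT-H knows the horizon, and OT-A does not.

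**Table 1: Regret and switching guarantees.**

| Algorithm | Model | Horizon | Leading term | Remainder | Switches |
|---|---|---|---|---|---|
| MSMR [2], $\varepsilon=1/2$ | CMAB | known | CUCB bound | $O(\sqrt{\log n})$ | $O(\sqrt{\log n})$ |
| Block allocation [1] | MAB | unknown | optimal | $o(\log n)$ | $o(\log n)$ |
| E⁴ [22] | linear | known | optimal | $o(\log n)$ | 3 batches on average |
| ECR-KL [20] | matroids | unknown | optimal | $O(\sqrt{\log n})$ | not addressed |
| **OT-H** | CMAB | known | optimal | $O(\sqrt{\log n})$ | $O(\log\log\log n)$ |
| **OT-A** | CMAB | unknown | optimal | $O(\sqrt{\log n})$ | $O(\sqrt{\log n})$ |

Our contributions are the following.

- OT-H has marginal loss $O(\sqrt{\log n}+\lambda\log\log\log n)$ over the optimal benchmark. The optimal exploration allocation need not be unique or continuous in the means, and rewards need not be monotone.
- OT-A has marginal regret $O((\log n)^\varepsilon)$ with $O((\log n)^{1-\varepsilon})$ switches, for each $\varepsilon\in[1/2,1)$.
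- Three lower bounds match these rates. In particular, the second-order regret of a semi-bandit can be positive and of order $\sqrt{\log n}$, whereas in ordinary bandits it is of order $\log\log n$.

## 2 Related Works

**Asymptotic Optimality:** Graves and Lai [13] identified the optimal coefficient of $\ln n$ in structured problems, and [9] specialized it to semi-bandits. Algorithms approaching it in structured models include [8, 10, 18, 24]. They are not designed to limit switches. For ordinary bandits the second-order term has order $-\log\log n$ [11, 12, 15]. The closest remainder bound for semi-bandits that we know is that of Nguyen and Dam [20], who prove $c(\mu)\ln n+O(\sqrt{\log n})$ for linear rewards on matroids, with ties allowed. On a matroid the Graves–Lai program separates over arms, which is false for general families.

**Switching Cost:** First-order optimality is compatible with $o(\log n)$ switches [1]. It is also compatible with a constant expected number of batches when $n$ is known [17, 22], and with slightly more than $\log\log n$ batches when it is not [16]. These guarantees leave a remainder $o(\log n)$, which is the quantity studied here.

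**Borrowed Ideas:** We test the leader by a generalized likelihood ratio and explore according to the Graves–Lai program, as in [8, 13]. Optimism inside that program appears in [10]. Estimating the leader accurately before testing its rivals comes from [17]. Our exploration radii are those of MOSS [3]. Doubly exponential phase lengths come from [6, 21], and the interval argument behind Theorem 5.5 follows [21, 23]. The count in Theorem 5.6 is the classical lot-size trade-off of inventory theory.

## 3 Problem Setup

**Regret.** Let $\mathcal S$ be a family of at least two nonempty subsets of $[K]$ that cover $[K]$. Let $\Theta\subset(0,1)$ be a known compact interval. In round $t$ the learner plays $S_t\in\mathcal S$ and observes only an independent Bernoulli$(\mu_i)$ outcome for each $i\in S_t$. The vector $\mu\in\Theta^K$ is unknown. The expected reward $r_\mu(S)$ is a known function with two properties.

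- **Bounded smoothness.** $|r_x(S)-r_y(S)|\le B\max_{i\in S}|x_i-y_i|$.
- **Semialgebraicity.** The graph of $x\mapsto r_x(S)$ is a finite Boolean combination of polynomial inequalities.

Both hold whenever the reward is a function of $S$ and its outcomes, since $r_x(S)$ is then a polynomial. We enlarge $B\ge1$ so that, on $\Theta^2$, the Bernoulli divergence $\mathrm{kl}$ is at most $B$ and is $B$-Lipschitz in each argument.

The gap $\Delta_x(S)=\max_{S'}r_x(S')-r_x(S)$ is $2B$-Lipschitz in $x$ for the sup norm. An *instance* is a vector $\mu$ with a unique optimal super arm $S_*$. Write $\Delta_S=\Delta_\mu(S)$ and $\Delta_{\min}=\min_{S\ne S_*}\Delta_S$. If $N_S(n)$ counts the plays of $S$, the regret is $Reg(n)=\sum_S\Delta_S\,\mathbb E N_S(n)$.

**Switching Cost.** We set $C(n)=\mathbb E\sum_{t<n}\mathbb I(S_t\ne S_{t+1})$.

**Marginal Loss.** Define
$$\mathrm{Alt}=\{x\in\Theta^K:\ x=\mu\text{ on }S_*,\ \Delta_x(S_*)>0\},\qquad I_S(x)=\sum_{i\in S\setminus S_*}\mathrm{kl}(\mu_i,x_i).$$
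The Graves–Lai coefficient is
$$c=c(\mu)=\min\Big\{\sum_{S\ne S_*}w_S\Delta_S:\ w\ge0,\ \sum_{S\ne S_*} w_SI_S(x)\ge1\ \text{ for all }x\in\mathrm{Alt}\Big\}.\tag{1}$$
The marginal regret and the marginal loss are
$$M(n)=Reg(n)-c\ln n,\qquad R(\lambda,n)=M(n)+\lambda C(n).$$

This benchmark is stricter than that of [2]. To see this, let $f$ be a smoothness function as in [2], such as $f(y)=By$. For each $i\notin S_*$, take a best super arm containing $i$, call its gap $\Delta^i$, and add weight $1/(2f^{-1}(\Delta^i)^2)$ to it. Every $x\in\mathrm{Alt}$ moves some such $i$ by at least $f^{-1}(\Delta^i)$, so Pinsker's inequality makes these weights feasible. Hence (1) has a minimizer, and $c$ is at most one twelfth of the CUCB coefficient.

**Uniformly Fast Policies.** A lower bound must exclude policies tailored to one instance. We call a policy *uniformly fast* if there are $p>0$ and $\chi(n)=o(\sqrt{\ln n})$ such that
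$$\mathbb E_xN_S(n)\le e^{\chi(n)}\Delta_x(S)^{-p}\tag{2}$$
for all $n$, all $x\in\Theta^K$ and all $S$ with $\Delta_x(S)>0$. A policy that knows the horizon needs (2) only at that horizon. This weakens the uniform super-fast convergence of [12], which requires a bound $O(\ln n/\Delta^2)$.

## 4 Algorithms

Set $t_0=0$ and $t_k=\lfloor e^k\rfloor$ for $k\ge1$. Epoch $k$ consists of rounds $t_{k-1}+1,\dots,t_k$. It has an integer confidence level $\ell_k\ge k$, nondecreasing in $k$.

Rounds are either *tour rounds* or *ordinary rounds*, and the two kinds keep separate statistics. Arm $i$ has $m_i$ tour observations with mean $\hat p_i$, and $T_i$ ordinary observations with mean $\hat\mu_i$. Means are clipped to $\Theta$ and equal $\min\Theta$ before the first observation. Let $m$ be the number of tour rounds so far, and let $\xi_i=\min\{1,\sqrt{2\ell_k/T_i}\}$.

**Testing the leader.** At the start of an epoch, the leader $\hat S$ is the super arm with the most ordinary plays. Put $\zeta=\max_{i\in\hat S}\xi_i$ and
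$$\mathcal A=\{x\in\Theta^K:\ x=\hat\mu\text{ on }\hat S,\ \Delta_x(\hat S)>2B\zeta\},$$
$$Z=\inf_{x\in\mathcal A}\sum_{i\notin\hat S}\big[m_i\,\mathrm{kl}(\hat p_i,x_i)-3\ln(1+m_i)\big],\qquad\theta_k=\ell_k+2\ln\ell_k+K,$$
where $\inf\emptyset=\infty$. The leader passes if $Z\ge\theta_k$. The margin $2B\zeta$ makes $\mathcal A$ approximate $\mathrm{Alt}$ from inside, which is why $c$ need not be continuous.

**Planning a tour.** The *scale* $v$ of a tour is the least power of two strictly above $\max\{m,\ell_k\}$. Define
$$\rho_v(s)=\min\Big\{1,\,2\sqrt{\ln_+(v/s)/s}\Big\}+v^{-1/2},$$
where the minimum is 1 at $s=0$. Let $q$ equal $\hat\mu$ on $\hat S$ and $\hat p$ elsewhere. For $S\not\subseteq\hat S$, put $\rho_S=\sum_{i\in S\setminus\hat S}\rho_v(m_i)$ and
$$\Delta^-_S=\big(r_q(\hat S)-r_q(S)-B\rho_S\big)_+,\qquad I_S^+(x)=\sum_{i\in S\setminus\hat S}\mathrm{kl}(\hat p_i,x_i)+B\rho_S.$$
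The plan $w\ge0$, indexed by these $S$, solves
$$\text{minimize }\sum_Sw_S\Delta_S^-\quad\text{subject to}\quad\sum_Sw_SI_S^+(x)\ge1\ \text{ for all }x\in\mathcal A.\tag{3}$$

Since $I_S^+\ge v^{-1/2}$, a large weight on any one $S$ is feasible. A minimizer therefore exists: trivially if some $\Delta^-_S=0$, and by compactness otherwise. The constraints involve only the marginals $\omega_i=\sum_{S\ni i}w_S$ for $i\notin\hat S$. Fixing these and passing to an optimal vertex, we take $w$ with at most $K-1$ nonzero entries.

**Running a tour.** Fix $\sigma\ge1$ and $\varepsilon\in[1/2,1)$. Let $G$ be the sum of the sizes of all completed tours. The *size* of the new tour is
$$g=\min\Big\{(\ell_k-G)_++\sigma\ell_k^{\varepsilon},\ \min_{i\notin\hat S,\ \omega_i>0}\frac{v^{1/3}(1+m_i)^{2/3}}{\omega_i}\Big\}.\tag{4}$$
The tour plays each $S$ for $n_S=\lceil gw_S\rceil$ consecutive rounds. It is *full* if the first term attains the minimum, and *short* otherwise. The second term prevents a poorly estimated arm from receiving many plays at once.

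**Algorithm 1: Epoch $k$ of Optimistic Tours**

1. Compute $\hat S$, $\zeta$ and $\mathcal A$.
2. While $Z<\theta_k$, $m<\ell_k^2$ and $\hat S\ne[K]$, plan and run a tour.
3. If $Z\ge\theta_k$, *commit*: play $\hat S$ for the rest of the epoch.
4. Otherwise *fall back*: in each remaining round, play a maximizer of $r_{\hat\mu}(S)+B\max_{i\in S}\xi_i$, using current statistics.

A tour unfinished at round $t_k$ is abandoned. Ties are broken by a fixed measurable rule.

**OT-A** uses $\ell_k=k$ and starts at epoch 1.

**OT-H** sets $u=\lceil\ln n\rceil$, $\ell_k\equiv u$, $\sigma=1$, $\varepsilon=1/2$ and $k_0=\lceil\ln^2u\rceil$. Its first $t_{k_0}$ rounds are ordinary rounds forming a warm start. In them it plays at most $K$ super arms covering $[K]$, each $\lceil\sqrt u\rceil$ times, and then the empirically best super arm. It continues with epochs $k_0+1,\dots,u$ and stops at round $n$.

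## 5 Theoretical Analysis

The first statement shows that the benchmark is accurate at the scale we study, and that our algorithms belong to the class covered by the lower bounds.

**Lemma 5.1** *OT-H and OT-A are uniformly fast. Every uniformly fast policy has $M(n)\ge-o(\sqrt{\ln n})$ on every instance.*

**Theorem 5.2** *On every instance, OT-H satisfies*
$$Reg(n)\le c\ln n+O(\sqrt{\ln n}),\qquad C(n)=O(\ln\ln\ln n).$$

**Theorem 5.3** *For every instance there is a constant $A$, independent of $\sigma$ and $\varepsilon$, such that OT-A satisfies, for all sufficiently large $n$,*
$$M(n)\le c\,\sigma(\ln n)^\varepsilon+A\sqrt{\ln n},\qquad C(n)\le\frac{K+o(1)}{\sigma(1-\varepsilon)}(\ln n)^{1-\varepsilon}.$$

The next two theorems concern examples defined in Section 6. Both apply to policies that know the horizon.

**Theorem 5.4** *In Example 2, every uniformly fast policy has $M(n)\ge\gamma\sqrt{\ln n}$ for all large $n$, where $\gamma>0$ is an absolute constant.*

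**Theorem 5.5** *In Example 3, the bounds of Theorem 5.2 hold uniformly on $\mathcal U$. Conversely, if a uniformly fast policy has $\sup_{\mu\in\mathcal U}M(n)\le O(\sqrt{\ln n})$, then at $\mu^0$ it has*
$$C(n)\ge\tfrac12\log_2\ln\ln n-O(1).$$

Thus exponents $\varepsilon<1/2$, which [2] allows against the CUCB bound, are impossible in general against the optimal benchmark. Without the horizon, many more switches are needed.

**Theorem 5.6** *Let $c>0$ and $\varepsilon\in[1/2,1)$. If a uniformly fast policy does not know the horizon and has $M(n)\le O((\ln n)^\varepsilon)$, then $C(n)=\Omega((\ln n)^{1-\varepsilon})$.*

We can now state the counterpart of the main theorem of [2].

**Theorem 5.7** *On every instance, OT-H has*
$$R(\lambda,n)\le O\big(\sqrt{\ln n}+\lambda\ln\ln\ln n\big).$$
*For fixed $\lambda\ge0$, OT-A with $\varepsilon=1/2$ and $\sigma=\sqrt{1+\lambda}$ has*
$$R(\lambda,n)\le(A+c+2K+o(1))\sqrt{(1+\lambda)\ln n}.$$
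*Every uniformly fast policy that does not know the horizon has $\limsup_nR(\lambda,n)/\sqrt{\ln n}\ge\frac12\sqrt{\lambda c}$. In Example 2 this limit superior is $\Omega(\sqrt{1+\lambda})$.*

## 6 Examples

We report no simulations. The following examples, all with $\Theta=[0.1,0.9]$, show where the bounds come from.

**Example 1: the two benchmarks.** Take two disjoint super arms of $d$ base arms each, with additive rewards. The means are $1/2$ in one and $1/2-\delta$ in the other. Pinsker's inequality gives $c\le1/(2\delta)$. The coefficient of $\ln n$ in Theorem 5.3 of [2] is $6d^2/\delta$.

**Example 2: shared exploration.** Take additive rewards and
$$\mathcal S=\{\{1,2\},\{2,3\},\{2,4\},\{3,4\}\},\qquad\mu=(0.5,\,0.45,\,0.3,\,0.3).$$
Arms 3 and 4 are cheapest to explore together. The evidence against them fluctuates independently, so one test finishes about $\sqrt{\ln n}$ observations after the other.

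**Example 3: a choice of how to explore.** Take $\mathcal S=\{\{1\},\{2,3\},\{2,4\}\}$, with $r_x(\{1\})=x_1$ and $r_x(\{2,j\})=\max\{x_2,x_j/2\}$. Let
$$\mathcal U=\{0.5\}\times\{0.2\}\times[0.5,0.6]^2,\qquad\mu^0=(0.5,0.2,0.5,0.5).$$
Only arm 2 must be ruled out. Finding the cheaper way to observe it is a two-armed bandit problem with horizon of order $\ln n$.

## 7 Conclusion

Over the Graves–Lai benchmark, marginal regret $O(\sqrt{\log n})$ is attainable on every instance, and this order cannot be lowered in general. It takes order $\log\log\log n$ switches with a known horizon, in the uniform sense of Theorem 5.5, and order $\sqrt{\log n}$ switches without one.

The upper bounds extend to independent $[0,1]$-valued outcomes with means in $\Theta$, by replacing each outcome $X$ with a Bernoulli$(X)$ coin. Our model is narrower than that of [2] in requiring independence, Lipschitz semialgebraic rewards, means in $\Theta$, a unique optimum and exact optimization. We claim nothing for approximation oracles or about running time, and our remainder constants may be exponential in $K$.

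## A Preliminary Knowledge and Notation

Outcomes are read from independent i.i.d. stacks. For OT each arm has two stacks, one per kind of round. We write $\hat\mu_{i,s}$ and $\hat p_{i,s}$ for the clipped means of their first $s$ entries. The letter $v$ always denotes a power of two.

In Appendices A–D, constants in $O(\cdot)$ depend on the known model. They depend on $\mu$ only through $\Delta_{\min}$ and the constants $p_0,y_0$ of Lemma A.2. They do not depend on $n,k,\sigma,\varepsilon$.

**Fact A.1**

(a) [14] For i.i.d. $X_j\in[0,1]$, $\ \mathbb P\big(\max_{s\le h}|\sum_{j\le s}(X_j-\mathbb EX_j)|\ge y\big)\le2e^{-2y^2/h}$.

(b) [4, Sections 2.2 and 2.6] A function defined by a first-order formula from semialgebraic data is semialgebraic. A semialgebraic function on a half-line is bounded by a power of $y$ for all large $y$.

(c) [5] A martingale $W$ starting at 0 satisfies $\mathbb EW_t^4\le C\,\mathbb E\big(\sum_{s\le t}(W_s-W_{s-1})^2\big)^2$ for an absolute constant $C$.

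**Lemma A.2** *There are $p_0,y_0\ge1$ with the following property. For every $y\ge y_0$ and every $x$ in the closure of $\mathrm{Alt}$, some $x'\in\mathrm{Alt}$ has $\|x-x'\|_\infty\le1/y$ and $\Delta_{x'}(S_*)\ge y^{-p_0}$.*

*Proof.* Assume $\mathrm{Alt}\neq\emptyset$ and let
$$\psi(y)=\inf_{x\in\overline{\mathrm{Alt}}}\max\{\Delta_{x'}(S_*):\ x'\in\Theta^K,\ x'=\mu\text{ on }S_*,\ \|x-x'\|_\infty\le1/y\}.$$
Finitely many balls of radius $1/y$ centred in $\mathrm{Alt}$ cover its closure, so $\psi(y)>0$. Apply Fact A.1(b) to $1/\psi$. ∎

**Lemma A.3** *Let $D_v=\max_i\sup_{s\ge0}(|\hat p_{i,s}-\mu_i|-\rho_v(s))_+\in[0,1]$. Then $\mathbb P(D_v>y)=O(v^{-2}y^{-4})$. Consequently*
$$\mathcal E(y):=\sum_{v\le y}(\sqrt v+vD_v)\quad\text{satisfies}\quad\mathbb E\,\mathcal E(y)=O(\sqrt y).$$

*Proof.* Put $a_l=2\sqrt{\ln_+(v/2^{l+1})/2^{l+1}}$. An excess above $y$ at some $s\in[2^l,2^{l+1})$ forces a centred partial sum of absolute value at least $2^l(a_l+y)$. By Fact A.1(a), this has probability at most
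$$2e^{-2^l(a_l^2+y^2)}\le8\cdot4^lv^{-2}e^{-2^ly^2}.$$
Summing over $l$ and $i$ gives the tail bound. Integrating it gives $\mathbb ED_v=O(v^{-1/2})$. ∎

Call epoch $k$ *clean* if both of the following hold:

- $|\hat\mu_{i,s}-\mu_i|\le\sqrt{2\ell_k/s}$ for all $i$ and $1\le s\le t_k$;
- $\sum_i[s_i\,\mathrm{kl}(\hat p_{i,s_i},\mu_i)-3\ln(1+s_i)]<\theta_k$ for all integers $s_1,\dots,s_K\ge0$.

**Lemma A.4** *For every $\mu\in\Theta^K$, epoch $k$ is unclean with probability at most $(K+1)e^{-\ell_k}\ell_k^{-2}$.*

*Proof.* The first condition fails with probability at most $2Kt_ke^{-4\ell_k}\le Ke^{-\ell_k}\ell_k^{-2}$.

An unclipped mean of $s$ outcomes equals $j/s$ with probability at most $e^{-s\,\mathrm{kl}(j/s,\mu_i)}$. Clipping only decreases $\mathrm{kl}(\cdot,\mu_i)$, so $\mathbb Ee^{s\,\mathrm{kl}(\hat p_{i,s},\mu_i)}\le s+1$. By independence, Markov's inequality and a union bound, the second condition fails with probability at most
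$$e^{-\theta_k}\Big(\sum_{s\ge0}(1+s)^{-2}\Big)^K\le e^{-\ell_k}\ell_k^{-2}.\qquad∎$$

## B Proof That the Algorithms Are Uniformly Fast

We first record bounds valid for every tour. At its start, $1+m_i\le v\le2\ell_k^2$. Hence (4) gives $g\omega_i\le v$, and the tour lasts at most $2Kv$ rounds. It follows that tours of scale $v$ occupy at most $3Kv$ rounds in total, and that
$$m\le5K\ell_k^2\quad\text{throughout epoch }k.\tag{5}$$
A tour is run only when $\mathcal A\ne\emptyset$, and $I^+_S\le3KB$. The constraint in (3) therefore gives
$$g\le3KB\sum_Sn_S.\tag{6}$$

**Lemma B.1** *Let $\mu\in\Theta^K$ and $\delta>0$. In the clean epochs up to $k$, super arms of gap at least $\delta$ are played in at most $K(8B^2\ell_k\delta^{-2}+1)$ fallback rounds, and in at most $C_0\ell_k^2(1+\delta^{-2})$ rounds altogether. Here $C_0$ depends only on $K,B,|\mathcal S|$.*

*Proof.* In a clean epoch, a fallback play $S$ has gap at most $2B\max_{i\in S}\xi_i$. If the gap is at least $\delta$, the round increments some counter $T_i\le8B^2\ell_k/\delta^2$. This proves the first bound.

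Suppose a clean epoch $j\le k$ commits to a leader of gap at least $\delta$. If $4B\zeta<\delta$, the vector equal to $\hat\mu$ on $\hat S$ and to $\mu$ elsewhere lies in $\mathcal A$. Cleanness, with $s_i=0$ on $\hat S$, then gives $Z<\theta_j$, a contradiction.

So some $i\in\hat S$ has $T_i\le32B^2\ell_k/\delta^2$ at the start of epoch $j$. The leader has the most ordinary plays, so
$$t_{j-1}\le5K\ell_k^2+32|\mathcal S|B^2\ell_k/\delta^2.$$
Since $t_j\le e(t_{j-1}+1)$, this bounds the time of the last such commit round. Tour rounds are bounded by (5). ∎

By Lemma A.4, the expected total length of unclean epochs is $O(K)$. The warm start lasts at most $e^{1+\ln^2u}$ rounds, and gaps are uniformly bounded. Lemma B.1 thus gives (2) with $p=2$ and $\chi(n)=O((\ln\ln n)^2)$. This proves the first sentence of Lemma 5.1.

## C Analysis of the Tours

Fix an instance. Call epoch $k$ *good* if

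- it is clean;
- $S_*$ has more than $t_{k-1}/2$ ordinary plays at its start;
- $\ell_k\ge y_0$ and $t_{k-1}\ge100KB^2\ell_k^{2p_0+1}$.

In a good epoch, $\hat S=S_*$ and $\zeta\le\ell_k^{-p_0}/(5B)$. No tour is abandoned, by (5) and $t_k\ge2t_{k-1}$. Exchanging $\hat\mu$ and $\mu$ on $S_*$ changes a gap by at most $2B\zeta$. Together with Lemma A.2, this gives:

**(P1)** Every $x\in\mathcal A$ agrees outside $S_*$ with a point of $\mathrm{Alt}$.

**(P2)** Every $x\in\mathrm{Alt}$ is, outside $S_*$, within $1/\ell_k$ of a point of $\mathcal A$.

Define the *error* of a tour as $\mathrm{err}=\sum_Sn_S(\rho_S+D_v)$.

**Lemma C.1** *A tour in a good epoch satisfies*
$$\sum_Sn_SI_S(x)\ge g-O(\mathrm{err})\ \text{ for all }x\in\mathrm{Alt},\qquad\sum_Sn_S\Delta_S\le cg+O(\mathrm{err}+1).$$

*Proof.* Since $|\hat p_i-\mu_i|\le\rho_v(m_i)+D_v$, we have
$$-2B\rho_S-BD_v-2B\zeta\le\Delta_S^--\Delta_S\le BD_v+2B\zeta,\tag{7}$$
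$$-KBD_v\le I^+_S(x)-I_S(x)\le2B\rho_S+KBD_v.\tag{8}$$
Also $\zeta\le1/\ell_k\le\sqrt{2/v}\le\sqrt2\,\rho_S$.

Given $x\in\mathrm{Alt}$, take $x'\in\mathcal A$ from (P2). By (8) and the Lipschitz property of $\mathrm{kl}$,
$$I_S(x)\ge I_S^+(x')-O(\rho_S+D_v).$$
Multiply by $n_S$, sum, and use $\sum_Sn_SI_S^+(x')\ge g$. This is the first claim.

For the second, let $w^*$ minimize (1) and let $W=\sum_Sw^*_S\le c/\Delta_{\min}$. The vector $w^*$ vanishes on subsets of $S_*$, which carry no information.

If $KBWD_v>1/2$, the length of the tour is $O(\mathrm{err})$, and so is its regret.

Otherwise (P1) and (8) show that $w^*/(1-KBWD_v)$ is feasible in (3). By (7), the value of (3) is then at most $c+O(D_v+\zeta)$. Rounding adds fewer than $K$ rounds, so (7) gives
$$\sum_Sn_S\Delta_S\le g\sum_Sw_S\Delta_S^-+O(\mathrm{err}+1)\le cg+O\big(g(D_v+\zeta)+\mathrm{err}+1\big).$$
Finally, $g(D_v+\zeta)=O(\mathrm{err})$ by (6). ∎

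**Lemma C.2** *The tours of scale $v$ in good epochs have total error $O(\sqrt v+vD_v)$. At most $O(\ln\ln(4v))$ of them are short.*

*Proof.* The terms containing $D_v$ sum to at most $3KvD_v$.

Fix $i\notin S_*$ and $l$ with $2^l\le v$. Consider the tours of scale $v$ that start with $2^l\le1+m_i<2^{l+1}$. By (4), they add at most
$$2^l+v^{1/3}2^{2(l+1)/3}+K=O(v^{1/3}2^{2l/3})$$
observations of $i$. At their starts, $\rho_v(m_i)=O\big(\sqrt{(1+\ln(v/2^l))/2^l}\big)$. Arm $i$ therefore contributes at most
$$O(\sqrt v)\sum_{l:\,2^l\le v}(2^l/v)^{1/6}\sqrt{1+\ln(v/2^l)}=O(\sqrt v).$$

A short tour raises $z_i=(1+m_i)/v$ to at least $z_i+z_i^{2/3}$ for some $i$. Starting from $z_i\ge1/v$, it takes $O(\ln\ln(4v))$ such steps to reach $z_i\ge1/2$. One more gives $z_i>1$, which ends the scale. ∎

**Lemma C.3** *There are a constant $C_1$ and a random variable $V\ge0$ with $\mathbb EV=O(1)$ such that the following holds pathwise. Suppose epochs $k_1,\dots,k$ are good, contain $J$ tours, and are preceded by at most $\tau$ tour rounds. Put*
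$$H=\ell_k+\sigma\ell_k^\varepsilon,\qquad\Xi=\mathcal E(C_1H)+\tau+V.$$
*Then:*

*(a) at the end of epoch $k$, $G\le H+O(\Xi)$, and every scale used is $O(H+\tau+V)$;*

*(b) the regret in these epochs is at most $cH+O(\Xi+J+\sigma)$;*

*(c) these epochs contain at most $KJ+O(\sigma+\tau+V)$ switches.*

*Proof.* Let $\bar v=2\max\{m,\ell_k\}$, evaluated at the end of epoch $k$. It bounds every scale used.

*Step 1: total size.* By (6), tours before epoch $k_1$ have total size $O(\tau)$. If $J\ge1$, consider the moment before the last tour. Let $v$ be its scale and $G^-$ the current total size. The test has just failed, so some $x\in\mathcal A$ satisfies
$$\sum_{i\notin S_*}m_i\,\mathrm{kl}(\hat p_i,x_i)\le\ell_k+O(\ln\bar v).$$
Since $s\rho_v(s)\le3\sqrt v$ for $s\le v$, replacing $\hat p_i$ by $\mu_i$ changes the left side by $O(\sqrt v+vD_v)$. On the other hand, (P1) and Lemmas C.1 and C.2 give
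$$\sum_{i\notin S_*}m_i\,\mathrm{kl}(\mu_i,x_i)\ge G^--O(\tau+\mathcal E(\bar v)).$$
By (4), the final total is at most $\max\{G^-,\ell_k\}+\sigma\ell_k^\varepsilon$. Since $\ln\bar v=O(\mathcal E(\bar v))$, we obtain
$$G\le H+O(\tau+\mathcal E(\bar v)).\tag{9}$$
This also holds if $J=0$. By Lemmas C.1 and C.2, the regret of the $J$ tours is at most
$$cG+O(\mathcal E(\bar v)+J).\tag{10}$$

*Step 2: the largest scale.* Full tours have size at least 1, so $J\le G+O(\mathcal E(\bar v))$. Each round of the $J$ tours has regret at least $\Delta_{\min}$. Hence (9) and (10) give
$$\bar v\le C_2(H+\tau+\mathcal E(\bar v))$$
for a constant $C_2$.

Let $V$ be the largest $v$ with $D_v>1/(4C_2)$, or 0 if there is none. Lemma A.3 gives $\mathbb EV\le\sum_vv\cdot O(v^{-2})=O(1)$. Moreover
$$\mathcal E(\bar v)\le4\sqrt{\bar v}+2V+\bar v/(2C_2).$$
Combining the last two displays yields $\bar v\le C_3(H+\tau+V)$ for a constant $C_3$.

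Set $C_1=2C_3$. If $\tau+V\le H$, then $\bar v\le C_1H$. Otherwise $\mathcal E(\bar v)\le4\bar v=O(\tau+V)$. In both cases $\mathcal E(\bar v)=O(\Xi)$, and (a) follows.

*Step 3: fallback.* If $S_*=[K]$, then $\mathcal A=\emptyset$ by (P1), and no fallback occurs. Otherwise a fallback in a good epoch $j$ requires $m\ge\ell_j^2$. Step 2, applied at epoch $j$, gives $\ell_j^2=O(\sigma\ell_j+\tau+V)$, so $\ell_j=O(\sigma+\tau+V)$. Apply Lemma B.1 at the last such $j$. It shows that there are $O(\sigma+\tau+V)$ suboptimal fallback rounds.

Commit rounds have no regret, so (9) and (10) give (b). Each tour accounts for at most $K$ switches, including the return to $S_*$. Each suboptimal fallback round accounts for at most two. This gives (c). ∎

## D Proof of Regret and Switching Cost

### D.1 Proof of Theorem 5.2

Let $n$ be large. By Lemma A.4, some epoch is unclean with probability $O(e^{-u}/u)$. Since $n\le e^u$, this event contributes $o(1)$ to the regret and to the switching cost.

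By Fact A.1(a), the warm start selects a suboptimal super arm with probability $e^{-\Omega(\sqrt u)}$. If this happens and all epochs are clean, Lemma B.1 allows at most $t_{k_0}+O(u^2)$ suboptimal rounds. This event also contributes $o(1)$.

On the remaining event, the warm start has regret $O(\sqrt u)$ and at most $K$ switches. By Lemma B.1 and (5), only $O(u^2)$ rounds of the run are suboptimal or belong to tours. Since $t_{k_0}$ exceeds every fixed power of $u$, all epochs are good. Lemma C.3 applies with $\tau=0$ and $H=u+\sqrt u$, and Lemma A.3 gives $\mathbb E\Xi=O(\sqrt u)$.

The first full tour brings $G$ to at least $u$, and each later one adds $\sqrt u$. By part (a), there are $O(1+\Xi/\sqrt u)$ full tours.

All scales lie between $u$ and $O(u+V)$. By Lemma C.2, the number of short tours is $O(\ln\ln u)$ if $V\le u$, and $O(V)$ otherwise.

The expected number of tours on this event is therefore $O(\ln\ln u)$. Parts (b) and (c) give $Reg(n)\le cu+O(\sqrt u)$ and $C(n)=O(\ln\ln u)$. ∎

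### D.2 Proof of Theorem 5.3

Let $k^\dagger$ be the last unclean epoch, or 0 if there is none. Lemma A.4 gives $\mathbb Ee^{k^\dagger}=O(1)$.

Let $k\ge k^\dagger+3$. By Lemma B.1 and (5), at most $t_{k^\dagger}+O(k^2)\le t_{k-1}/7+O(k^2)$ of the first $t_{k-1}$ rounds are suboptimal or belong to tours. Hence there is a constant $k_*$ such that every epoch from $k_1=\max\{k^\dagger+3,k_*\}$ onward is good.

Put $\tau=t_{k_1-1}$, so that $\mathbb E\tau=O(1)$. The first $\tau$ rounds contribute $O(\tau)$ to the regret, the switches and $G$. Let $G_k$ be the value of $G$ after epoch $k$. Lemmas C.3 and A.3 give
$$\mathbb EG_k\le H+O(\sqrt H)=(1+o(1))k,$$
$$Reg(t_k)\le cH+O(\sqrt H+\mathbb EJ+\sigma),\qquad C(t_k)\le K\,\mathbb EJ+O(\sigma).\tag{11}$$

A full tour in epoch $j$ has size at least $\sigma j^\varepsilon$. Summation by parts bounds the expected number of full tours by
$$\sum_{j\le k}\frac{\mathbb EG_j-\mathbb EG_{j-1}}{\sigma j^\varepsilon}\le(1+o(1))\frac{k^{1-\varepsilon}}{\sigma(1-\varepsilon)}.$$
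By Lemmas C.2 and C.3(a), there are $O(\ln^2(H+\tau+V))$ short tours in good epochs. This has expectation $O(\ln^2H)$.

For large $k$ we thus have $\mathbb EJ\le3\sqrt k$, $H\le2k$ and $\sigma\le\sqrt k$. Substituting into (11) with $k=\lceil\ln n\rceil$ proves both bounds. ∎

## E Proof of the Lower Bounds

Fix a uniformly fast policy. For $x\in\mathrm{Alt}$, let $L_x(t)$ be the log-likelihood ratio of $\mu$ against $x$ after $t$ rounds. It does not change when $S_*$ is played, and
$$\mathbb EL_x(t)=\sum_SI_S(x)\,\mathbb EN_S(t).$$
Below, $u$ is a large integer and $\ln t\in[u-1,2u]$. For a policy that knows the horizon, we use only $t=n$ and $u=\lceil\ln n\rceil$.

**Lemma E.1** *There is $s_u=o(\sqrt u)$ such that every $x\in\mathrm{Alt}$ with $\Delta_x(S_*)\ge u^{-p_0}$ satisfies*
$$\mathbb P\big(N_{S_*}(t)>t/2\text{ and }L_x(t)\ge\ln t-s_u\big)\ge1-u^{-2},\qquad\mathbb E(\ln t-s_u-L_x(t))_+\le2.$$

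*Proof.* Let $\bar\chi=o(\sqrt u)$ be the maximum of $\chi_+$ over the allowed $t$, and let $E=\{N_{S_*}(t)>t/2\}$. Markov's inequality and (2) give
$$\mathbb P_\mu(E^c)\le2|\mathcal S|e^{\bar\chi}\Delta_{\min}^{-p}/t\le u^{-2}/2,\qquad\mathbb P_x(E)\le2e^{\bar\chi}u^{pp_0}/t.$$
Take $s_u=\bar\chi+(pp_0+2)\ln u+\ln4$ and $y=\ln t-s_u$. A change of measure gives
$$\mathbb P_\mu(E,\ L_x(t)<y)\le e^y\,\mathbb P_x(E)\le u^{-2}/2.$$
For the second claim, use $(y-L_x)_+\le2u\,\mathbb I(L_x<y)+e^{-L_x}$ and $\mathbb Ee^{-L_x}=1$. ∎

**Lemma E.2** *Let $c>0$. For each large $u$ there is a convex combination $L$ of at most $K+1$ processes $L_x$, each covered by Lemma E.1, such that $c\,\mathbb EL(t)\le(1+O(1/u))Reg(t)$.*

*Proof.* Let $\mathcal Y\subset\mathbb R^K$ be the convex hull of the vectors $(\mathrm{kl}(\mu_i,x_i))_i$ with $x\in\overline{\mathrm{Alt}}$. It is compact. By homogeneity, (1) says that
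$$\frac1c=\max_{w\ge0,\ \sum w_S\Delta_S=1}\ \min_{y\in\mathcal Y}\ \sum_{S\ne S_*}w_S\sum_{i\in S}y_i.$$
The minimax theorem gives $y\in\mathcal Y$ with $\sum_{i\in S}y_i\le\Delta_S/c$ for all $S\ne S_*$. By Carathéodory's theorem, $y$ is a mixture of at most $K+1$ generating vectors.

Move each corresponding $x$ by at most $1/u$, using Lemma A.2. The mixture of the values $I_S(x)$ is then at most $\Delta_S/c+KB/u$. Multiply by $c\,\mathbb EN_S(t)$ and sum over $S\ne S_*$. ∎

Together these lemmas give $Reg(n)\ge c\ln n-o(\sqrt{\ln n})$, which is trivial when $c=0$. This completes the proof of Lemma 5.1.

### E.1 Proof of Theorem 5.4

Here $S_*=\{1,2\}$, and the other gaps are $0.2$, $0.2$ and $0.35$. Let $\kappa=\mathrm{kl}(0.3,0.5)<0.083$.

A point of $\mathrm{Alt}$ has $x_3>0.5$, or $x_4>0.5$, or $x_3+x_4>0.95$. In the first two cases $I_{\{3,4\}}(x)\ge\kappa$. In the third, Pinsker's inequality gives $I_{\{3,4\}}(x)\ge0.35^2>\kappa$. Hence $c\le0.35/\kappa$.

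Let $Q_i(t)$ count the observations of arm $i$. Since $|Q_3-Q_4|\le N_{\{2,3\}}+N_{\{2,4\}}$, the regret of a run is at least $F(Q_3,Q_4)$, where
$$F(a,b)=0.175(a+b)+0.025|a-b|.$$
The function $F$ is positively homogeneous, Lipschitz, and nondecreasing in each argument.

For $i\in\{3,4\}$, let $L_i$ correspond to raising $\mu_i$ to $0.5+1/u$. This gives $S_*$ a gap of $1/u$, so Lemma E.1 applies. Put $\kappa_u=\mathrm{kl}(0.3,0.5+1/u)=\kappa+O(1/u)$. Then $W_i=L_i-\kappa_uQ_i$ is a martingale. With $y=\ln n-s_u$, at time $n$ we have
$$\kappa_uQ_i\ge y-W_i-(y-L_i)_+.$$
Writing $W=W_3-W_4$ and taking expectations gives
$$\kappa_uReg(n)\ge0.35\,y+0.025\,\mathbb E|W(n)|-O(1).\tag{12}$$

Let $\vartheta$ be the first time at which $Q_3+Q_4\ge u/2$, or $n$ if that is earlier. One observation raises $L_3$ by at most 1, so Lemma E.1 gives $\mathbb P(Q_3(n)\ge u/2)\ge1/2$.

By independence, the conditional variance of an increment of $W$ is the increment of $Q_3+Q_4$ times a constant bounded away from zero. Thus $\mathbb EW(\vartheta)^2=\Omega(u)$. Up to time $\vartheta$, the process has $O(u)$ nonzero increments, all bounded. Fact A.1(c) gives $\mathbb EW(\vartheta)^4=O(u^2)$.

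Optional stopping for the submartingale $|W|$ and Hölder's inequality now yield
$$\mathbb E|W(n)|\ge\mathbb E|W(\vartheta)|\ge\frac{(\mathbb EW(\vartheta)^2)^{3/2}}{(\mathbb EW(\vartheta)^4)^{1/2}}=\Omega(\sqrt u),$$
with an absolute constant. Insert this into (12) and use $s_u=o(\sqrt u)$. ∎

### E.2 Proof of Theorem 5.5

Throughout $\mathcal U$ we have $S_*=\{1\}$, $\Delta_{\min}\ge0.2$ and $\mathrm{Alt}=\{x:\ x_1=0.5,\ x_2>0.5\}$. So $p_0$ and $y_0$ are common to all of $\mathcal U$. The constants of Theorem 5.2 and Lemma E.1 are therefore uniform, which proves the first assertion.

For the converse, note that $c=\Delta_{\min}/\mathrm{kl}(0.2,0.5)$. Call a play of $\{2,3\}$ or $\{2,4\}$ a *probe*, and let $Q$ be the number of probes up to round $n$. Apply Lemma E.1 with $\mu_2$ raised to $0.5+1/u$. One probe raises the log-likelihood ratio by at most 1. Uniformly on $\mathcal U$, we obtain
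$$\mathbb P(Q\ge u/2)\ge1-u^{-2},\qquad\Delta_{\min}\mathbb EQ\ge c\ln n-o(\sqrt u).$$
Suppose $M(n)\le a\sqrt u$ on $\mathcal U$, with $a>0$. When $\mu_4=\mu_3+\delta$ with $\delta>0$, the regret equals $\Delta_{\min}\mathbb EQ+\frac\delta2\mathbb EN_{\{2,3\}}(n)$. Hence, for large $n$,
$$\mathbb EN_{\{2,3\}}(n)\le2(a+1)\sqrt u/\delta.\tag{13}$$

Set $a'=320(a+1)+1$, $h_0=1$ and $h_{j+1}=\lceil a'\sqrt{uh_j}\rceil$. Fix $j$ with $h_{j+1}\le u/2$. Let $E_j$ be the event that probes number $h_j,\dots,h_{j+1}$ all occur and all equal $\{2,3\}$. This event depends on the stack of arm 4 only through its first $h_j$ entries.

Obtain $\mu'\in\mathcal U$ from $\mu^0$ by raising $\mu_4$ by $\delta=1/(16\sqrt{h_j})$. Since $h_j\,\mathrm{kl}(0.5,0.5+\delta)\le4h_j\delta^2=1/64$, Pinsker's inequality gives
$$\mathbb P_{\mu^0}(E_j)\le\mathbb P_{\mu'}(E_j)+0.1.$$
Also $h_{j+1}-h_j\ge(a'-1)\sqrt{uh_j}$. Markov's inequality and (13) give $\mathbb P_{\mu'}(E_j)\le0.1$.

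The same argument applies with arms 3 and 4 exchanged. So under $\mu^0$, a switch occurs between probes $h_j$ and $h_{j+1}$ with probability at least $0.6-u^{-2}\ge1/2$. These switches are distinct for distinct $j$.

By induction, $h_j\le4a'^2u^{1-2^{-j}}$. Hence at least $\log_2\ln u-O(1)$ indices $j$ qualify. ∎

### E.3 Proof of Theorem 5.6

We show that, for fixed $b>0$ and $u\to\infty$,
$$M(t_k)\le bu^\varepsilon\text{ for all }u\le k\le2u\quad\Longrightarrow\quad C(t_{2u})\ge(1-o(1))\frac{c\,u^{1-\varepsilon}}{2b}.\tag{14}$$
The theorem then follows because $C$ is nondecreasing.

Take $L$ from Lemma E.2 and put $Y_k=L(t_k)-k+s_u+1$. Lemmas E.1 and E.2 give
$$\mathbb E(Y_k)_+\le\mathbb EY_k+2\le(1+o(1))\,bu^\varepsilon/c.\tag{15}$$
By Lemma E.1, there is an event $E$ of probability $1-O(1/u)$ on which $Y_k\ge0$ and $N_{S_*}(t_k)>t_k/2\ge t_{k-1}$ for all $u\le k\le2u$.

Let $P$ count the epochs in $(u,2u]$ that contain a suboptimal play. On $E$ each of them also contains a play of $S_*$, and hence a switch. Thus $C(t_{2u})\ge\mathbb E[P\,\mathbb I_E]$.

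The indices $u,\dots,2u$ split into $P+1$ intervals on which $L(t_k)$ is constant. Within an interval, $Y_k$ falls by one per step, and on $E$ it ends nonnegative. An interval of length $h$ therefore contributes at least $h^2/2$ to $\sum_k(Y_k+1)$. On $E$ this gives
$$(P+1)\sum_{k=u}^{2u}\big((Y_k)_++1\big)\ge u^2/2.$$
Take square roots, then expectations, and apply the Cauchy–Schwarz inequality. With (15), we obtain
$$(C(t_{2u})+1)\,(1+o(1))\,bu^{1+\varepsilon}/c\ge\mathbb P(E)^2u^2/2.$$
This proves (14). ∎

## F Proof of Marginal Loss

The upper bounds in Theorem 5.7 follow by adding the bounds in Theorems 5.2 and 5.3.

For the lower bound, the case $\lambda c=0$ follows from Lemma 5.1. Otherwise suppose that $R(\lambda,n)\le d\sqrt{\ln n}$ for all large $n$, with $d>0$. Then (14) applies with $\varepsilon=1/2$ and $b=\sqrt2\,d$. Lemma 5.1 also gives $\lambda C(t_{2u})\le(\sqrt2\,d+o(1))\sqrt u$. Hence
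$$\sqrt2\,d\ge\frac{\lambda c}{2\sqrt2\,d},$$
that is, $d\ge\frac12\sqrt{\lambda c}$.

In Example 2, $\mathrm{Alt}$ is nonempty, so $c>0$. By Theorem 5.4, the limit superior there is at least $\max\{\gamma,\frac12\sqrt{\lambda c}\}=\Omega(\sqrt{1+\lambda})$. ∎
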